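# A sharp lower bound on price tails in an exchange with impatient demand and discounting sellers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the exchange model of Iyengar and Kumar, sellers with linear waiting costs post prices and queue for impatient buyers. With inelastic demand and critical load, that model can produce a price tail with exponent $3/2$ and a concave price impact. We determine how far these conclusions extend to sellers who discount the future. Each seller may have her own non-negative utility function, non-decreasing and concave in price, and non-increasing and integrable in execution time. Her horizon $\tau$ is the mean time under this function.

We work on an unbounded tick grid with time priority. If $\mathbb E\tau<\infty$, or if $\mathbb E\sqrt\tau<\infty$ and demand is bounded away from zero, then in every equilibrium the best ask exceeds $p$ with probability at least $c/p$, and market depth grows at most linearly. If demand decays no faster than $p^{-\eta}$, the best ask can have a finite moment of order $a\ge1$ only if $\tau$ has an infinite moment of order $\min\{1,\frac12+\frac{\eta}{2a}\}$. This order is best possible for all $a$ and $\eta$. When the original sellers face a positive interest rate and demand is regularly varying with elasticity below one, posted prices have tail exponent exactly $1$ in every equilibrium, for every bounded patience distribution.

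## 1 Introduction

Equilibrium models of order driven markets usually charge traders a waiting cost that is linear in time and separate from the price (Foucault et al. (2005); Roşu (2009)). This is convenient because only expected execution times need to be computed. It is least innocent in the tail of the price distribution, where prices and execution times are both large.

Iyengar and Kumar (2006) use this assumption to explain the tail. Suppose demand is inelastic, the traffic intensity is one, and the waiting cost rate has distribution function $(\delta/\bar\delta)^\gamma$ with $\frac12<\gamma\le1$. Their equilibrium then has a power tail with exponent $\gamma/(2\gamma-1)$. The choice $\gamma=3/4$ gives the exponent $3/2$ reported by Zovko and Farmer (2002), a market depth of order $p^{3/2}$, and hence a concave price impact. Iyengar and Kumar note that their utility function leaves out the time value of money, and they expect similar results for a large class of monotone utility functions.

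In this paper we find the limits of that expectation for sellers with non-negative utility functions that are monotone, concave in price and integrable in time. Our contributions are the following.

(a) We prove a lower bound on the tail of the best ask $S$, taken to be infinite when the book is empty (Theorem 1). It holds for every equilibrium on the unbounded tick grid and needs no ordering of the sellers' types. If demand is at least of order $p^{-\eta}$ and $a\ge1$, then $\mathbb ES^a$ and $\mathbb E\tau^{s(a,\eta)}$ cannot both be finite, where $\tau$ is the horizon of a random seller and
$$s(a,\eta)=\min\Big\{1,\ \frac12+\frac{\eta}{2a}\Big\}.\tag{1}$$
With inelastic demand and traffic intensity one, $\mathbb E\sqrt\tau<\infty$ rules out both a tail exponent above $1$ and a superlinear depth.

(b) We construct equilibria showing that (1) cannot be lowered for any $a$ or $\eta$ (Theorem 2).

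(c) We add a positive interest rate to the original model. For regularly varying demand with elasticity below one, posted prices obey Zipf's law, a tail asymptotic to $C/p$, in every equilibrium (Theorem 3). If the elasticity is positive, an equilibrium exists whenever sellers arrive more slowly than buyers willing to pay the lowest price. The traffic intensity then needs no tuning.

(d) For inelastic demand, traffic intensity one and continuous prices, we find all equilibria of risk neutral sellers who differ only in a discount rate $r$, continuously distributed on an interval $[0,\bar r]$. Zipf's law holds exactly when $\mathbb Er^{-1/2}<\infty$ (Theorem 4). We also locate the crossover from the Iyengar–Kumar law to Zipf's law when the interest rate is small (Theorem 5).

Posting a low price is a way of buying priority, a subject that goes back to Kleinrock (1967), Lui (1985) and Glazer and Hassin (1986). Afèche and Mendelson (2004) let delay discount the value of service, and Kittsteiner and Moldovanu (2005) allow non-linear delay costs. In those models the bid enters utility additively, whereas here the price itself is discounted.

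The idea that indifference makes a price tail inversely proportional to revenue is familiar from static competition. See Varian (1980), Burdett and Judd (1983) and, for unbounded prices, Baye and Morgan (1999) and Kaplan and Wettstein (2000). Theorem 3 is a queueing counterpart of that idea. Theorems 1 and 2 measure how much heterogeneity in horizons is needed to obtain thinner tails.

The closest work relating horizons to limit prices is Lillo (2007). He takes the price process to be an exogenous Brownian motion and finds that horizons with tail exponent $3/4$ give limit prices with tail exponent $3/2$. Such horizons have $\mathbb E\sqrt\tau<\infty$. By Theorem 1, they cannot produce the exponent $3/2$ in the critically loaded inelastic exchange, where execution times are determined in equilibrium.

## 2 Online Exchange with Discounting Sellers

We choose units so that the tick size and the buyers' arrival rate $\mu$ both equal $1$. The allowed prices are $j=1,2,\dots$. Sellers arrive in a Poisson stream of rate $\lambda$. Each posts one unit, and orders are never canceled.

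Buyers arrive in an independent Poisson stream. A buyer who finds lowest price $j$ buys the oldest unit at that price with probability $\beta_j$, and otherwise leaves. The demand function satisfies $1\ge\beta_1\ge\beta_2\ge\dots$ and $\beta_j>0$.

Sellers have IID types $\omega$. Type $\omega$ receives utility $u_\omega(p,t)$ from a sale at price $p$ after time $t$, and zero if she never sells. Throughout, $u_\omega(p,t)$ is jointly measurable, finite and non-negative, and it is

- non-decreasing and concave in $p\in[0,\infty)$;
- non-increasing in $t$, with $0<\int_0^\infty u_\omega(p,t)\,dt<\infty$ for $p>0$.

The *horizon* of type $\omega$ is
$$\tau_\omega=\sup_{j\ge1}\frac{\int_0^\infty t\,u_\omega(j,t)\,dt}{\int_0^\infty u_\omega(j,t)\,dt}.$$

### 2.1 Information structure

As in Iyengar and Kumar (2006), sellers know the stationary behavior of the exchange but do not use its current state. Let $J$ be the tick chosen by a random seller, and put
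$$\lambda_j=\lambda\,\mathbb P(J=j),\qquad \rho_j=\frac{\lambda_j}{\beta_j},\qquad x_j=1-\sum_{i\le j}\rho_i,\qquad x_0=1 .$$
Ticks $1,\dots,j$ form a preemptive priority queue with exponential service rates $\beta_i$, which is stable when $x_j>0$. Let $T_j$ be the stationary execution time of an order placed at tick $j$, with $T_j=\infty$ if $x_j\le0$. Write $U_\omega(j)=\mathbb E\,u_\omega(j,T_j)$.

**Definition 1.** *An equilibrium is a joint distribution of $(\omega,J)$, with the given type marginal, such that $x_1>0$ and $J$ maximizes $U_\omega$ almost surely.*

Call tick $j$ *used* if $\rho_j>0$. Tick $1$ gives every type positive utility, so no tick with $x_j\le0$ is used. It follows that $x_j>0$ for all $j$. The best ask $S$, the lowest occupied tick in steady state, satisfies
$$\mathbb P(S>j)=x_j .$$
If $\beta\equiv1$ and $\lambda=1$, then $S$ and $J$ have the same distribution. The *depth* $D_j=\sum_{i\le j}\lambda_i\,\mathbb ET_i$ is the expected number of orders at or below tick $j$.

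### 2.2 Simple example

Take a seller with waiting cost rate $\delta$, and let her discount all cash flows at rate $r>0$. Her payoff is
$$pe^{-rt}-\delta\int_0^te^{-ry}\,dy=\Big(p+\frac\delta r\Big)e^{-rt}-\frac\delta r .$$
Dropping the constant, we may take
$$u(p,t)=(p+\delta/r)\,e^{-rt},\tag{2}$$
which has horizon $1/r$. The linear utility $p-\delta t$ is the limit of her payoff as $r\to0$, and is not itself in our class. Other members of the class are the deadline utility $p\,\mathbf 1\{t\le d\}$, with horizon $d/2$, and the hyperbolic utility $p(1+t)^{-c}$ for $c>2$, with horizon $1/(c-2)$.

Informally, such a seller treats an order deep in the book as a lottery ticket. With inelastic demand it is executed within her horizon with probability of order $x_j$, so she will buy this ticket only if $jx_j$ is not too small. The difficulty is that a population with unbounded horizons can send ever more patient sellers to higher ticks.

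### 2.3 Stationary execution times

The standard formula for the mean execution time (Iyengar and Kumar (2006), Lemma 1) can be written as
$$\mathbb ET_j=\frac{Z_j}{x_{j-1}x_j},\qquad Z_j=\frac{x_j}{\beta_j}+\sum_{i\le j}\frac{\rho_i}{\beta_i}\le\frac1{\beta_j}.\tag{3}$$
Hence
$$D_j\le\sum_{i\le j}\frac{\rho_i}{x_{i-1}x_i}=\frac1{x_j}-1.\tag{4}$$

We also need the whole distribution of $T_j$. The next lemma rearranges the classical transform for a priority queue (see Jaiswal (1968)) into a form that allows different ticks to be compared.

For $i<j$, let $B_{ij}$ be a busy period of the queue of ticks $1,\dots,j-1$ started by one order at tick $i$. Let $Y_j(y)$, $y\ge0$, be the increasing Lévy process that has drift $1/\beta_j$ and, for each $i<j$, makes jumps distributed as $B_{ij}$ at rate $\rho_i$. Thus $\mathbb Ee^{-rY_j(y)}=e^{-y\Lambda_j(r)}$, where
$$\Lambda_j(r)=\frac r{\beta_j}+\kappa_j(r),\qquad \kappa_j(r)=\sum_{i<j}\rho_i\big(1-\mathbb Ee^{-rB_{ij}}\big).$$

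**Lemma 1.** *Suppose $x_j>0$, and let $r>0$.*

*(a) $T_j$ is distributed as $Y_j$ evaluated at an independent exponential time of rate $x_j$. Equivalently,*
$$\mathbb Ee^{-rT_j}=\frac{x_j}{x_j+\Lambda_j(r)}.\tag{5}$$

*(b) For $i\le j$, $Y_i(y)$ is stochastically at most $Y_j(y)$, and $T_i$ is stochastically at most $T_j$.*

*(c) $x_{j-1}+\Lambda_j(r)\ge\max\{\sqrt r,\ r/\beta_j\}$.*

**Proof:** Let $\theta>0$ be the unique solution of
$$\theta=r+\sum_{i<j}\frac{\lambda_i\theta}{\beta_i+\theta}.\tag{6}$$
We use two standard facts about the M/G/1 queue. First, the time to clear an initial workload $w$, together with all work arriving meanwhile at ticks below $j$, has Laplace transform $e^{-\theta w}$ at $r$. Second, by the Pollaczek–Khinchine formula, the stationary workload $V$ at ticks $1,\dots,j$ satisfies
$$\mathbb Ee^{-\theta V}=\frac{x_j}{1-\sum_{i\le j}\lambda_i/(\beta_i+\theta)} .$$

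The first fact gives $\kappa_j(r)=\sum_{i<j}\rho_i\theta/(\beta_i+\theta)$. By (6),
$$\frac r\theta=1-\sum_{i<j}\frac{\lambda_i}{\beta_i+\theta}=x_{j-1}+\kappa_j(r).\tag{7}$$
An order at tick $j$ is executed once $V$, its own service, and the work arriving meanwhile at lower ticks have been cleared. Therefore
$$\mathbb Ee^{-rT_j}=\frac{x_j}{r/\theta-\lambda_j/(\beta_j+\theta)}\cdot\frac{\beta_j}{\beta_j+\theta}=\frac{x_j}{r/\theta+r/\beta_j-\rho_j}.$$
By (7), this is (5).

Raising the tick weakly increases the drift, lengthens the busy periods, adds new kinds of jumps, and lowers the rate of the exponential time. This proves (b).

For (c), put $z=r/\theta$. Since $\beta_i\le1$, (7) gives
$$z\ge x_{j-1}+(1-x_{j-1})\frac\theta{1+\theta}\ge\frac{\theta}{1+\theta}=\frac r{z+r}.$$
Hence $(z+r)^2\ge r$, and $x_{j-1}+\Lambda_j(r)=z+r/\beta_j\ge z+r\ge\sqrt r$. The other bound is immediate. ∎

### 2.4 Lower bound on the equilibrium tail

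The lower bound uses only one deviation: undercutting by a single tick.

**Lemma 2.** *In an equilibrium, suppose tick $k\ge2$ is optimal for a type with horizon $\tau<\infty$. Then*
$$kx_k\ \ge\ (k-1)\,x_{k-1}\Big(1-55\,\rho_k\min\{\sqrt\tau,\ \beta_k\tau\}\Big).$$

**Proof:** Let $u$ be the utility function of this type. There is a finite non-zero measure $\nu$ on $(0,\infty)$ with $u(k,t)=\nu((t,\infty))$ for all but countably many $t$. For $x>0$ define
$$G_x(t)=\int_0^\infty e^{-xy}\,\mathbb P(Y_k(y)\le t)\,dy,\qquad I(x)=\int G_x\,d\nu .$$
The function $G_x$ is continuous because $Y_k$ is strictly increasing. Its Laplace–Stieltjes transform is $1/(x+\Lambda_k(r))$. By Fubini's theorem,
$$I(x)=\int_0^\infty e^{-xy}\,\mathbb Eu(k,Y_k(y))\,dy\in(0,\infty).$$

Lemma 1(a) gives $U(k)=x_kI(x_k)$. Concavity and non-negativity give $u(k-1,t)\ge\frac{k-1}k\,u(k,t)$. Hence Lemma 1(a) and (b) give $U(k-1)\ge\frac{k-1}k\,x_{k-1}I(x_{k-1})$. Since $U(k)\ge U(k-1)$,
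$$kx_k\ge(k-1)\,x_{k-1}\,\frac{I(x_{k-1})}{I(x_k)}.\tag{8}$$

Write $G=G_{x_k}$, $H=G_{x_{k-1}}$ and $I=I(x_k)$. Comparing transforms gives the resolvent identity, and with it the bound
$$G(t)-H(t)=\rho_k\int_0^tH(t-t')\,dG(t')\le\rho_k\,G(t)H(t).$$
Let $h(t)=\min\{\sqrt t,\beta_kt\}$, an increasing concave function. By Lemma 1(c),
$$H(t)\le e\int_0^\infty e^{-t'/t}\,dH(t')=\frac e{x_{k-1}+\Lambda_k(1/t)}\le e\,h(t).$$
Jensen's inequality for the probability measure $G\,d\nu/I$ now yields
$$1-\frac{I(x_{k-1})}{I}\le e\,\rho_k\,h(\bar t),\qquad\text{where }\ \bar t=\frac1I\int t\,G(t)\,\nu(dt).\tag{9}$$

It remains to compare $\bar t$ with $\tau$. The function $G$ is non-decreasing. It is also subadditive, by the strong Markov property of $Y_k$ at a first passage time. With $L=4\tau$, it follows that
$$G(t)\ge\frac{t}{2L}\,G(L)\quad(t\le L),\qquad G(t)\le\frac{2t}L\,G(L)\quad(t\ge L).$$
Let $m_n=\int t^n\,\nu(dt)$. Then $m_1=\int u(k,t)\,dt$ and $m_2=2\int t\,u(k,t)\,dt\le Lm_1/2$. Thus
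$$\int_{t\le L}t\,\nu(dt)\ge m_1-\frac{m_2}L\ge \frac{m_1}2,\qquad\text{and so}\qquad I\ge \frac{G(L)\,m_1}{4L}.$$
On the other hand,
$$\int_{t>L}t\,G(t)\,\nu(dt)\le\frac{2G(L)\,m_2}L\le G(L)\,m_1\le4LI .$$
Hence $\bar t\le L+4L=20\tau$, and $e\,h(\bar t)\le20e\,h(\tau)\le55\,h(\tau)$. Substituting in (9) and then in (8) completes the proof. ∎

**Theorem 1.** *Every equilibrium has the following properties.*

*(a) Suppose that $\mathbb E\tau<\infty$, or that $\inf_j\beta_j>0$ and $\mathbb E\sqrt\tau<\infty$. Then there is a constant $c>0$, depending on the equilibrium, such that*
$$\mathbb P(S>j)\ge c/j\quad\text{and}\quad D_j\le j/c\qquad\text{for all }j\ge1 .$$

*(b) Suppose that $\beta_j\ge bj^{-\eta}$ for all $j$, where $b>0$ and $\eta\ge0$. If $a\ge1$ and $\mathbb E\tau^{s(a,\eta)}<\infty$, then $\mathbb ES^a=\infty$.*

**Proof:** Let $s$ be the order of the moment of $\tau$ that is assumed finite. For each used tick $k$, choose a type for which $k$ is optimal and whose horizon $\tau_k$ satisfies $\tau_k^s\le\mathbb E[\tau^s\mid J=k]$. With all sums taken over used ticks,
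$$\sum_k\rho_k\beta_k\tau_k^s\le\lambda\,\mathbb E\tau^s<\infty.\tag{10}$$

Put $\Sigma=\sum_k\rho_k\min\{\sqrt{\tau_k},\beta_k\tau_k\}$. We claim that
$$\Sigma<\infty\quad\Longrightarrow\quad\inf_{j\ge1} jx_j>0.\tag{11}$$
At an unused tick, $kx_k\ge(k-1)x_{k-1}$. At a used tick, Lemma 2 applies. If $\Sigma<\infty$, the factors in that lemma are positive beyond some $k_0$, and their infinite product is positive. Since $x_{k_0}>0$, (11) follows.

Under either hypothesis of (a), (10) gives $\Sigma<\infty$. So (a) follows from (11) and (4).

The bound $x_j\ge c/j$ implies $\mathbb ES=\infty$. Thus (b) follows from (a) when $\eta=0$ or $\eta\ge a$. Suppose $0<\eta<a$, so that $2s-1=\eta/a$. If $\sqrt{\tau_k}>k^a$, then $\tau_k^{s-1/2}>k^\eta\ge b/\beta_k$. In all cases, therefore,
$$\sqrt{\tau_k}\le k^a+\beta_k\tau_k^s/b .$$
Since $\mathbb P(S=k)=\rho_k$, we obtain $\Sigma\le\mathbb ES^a+\lambda\,\mathbb E\tau^s/b$. If $\mathbb ES^a$ were finite, (11) would give $\mathbb ES=\infty$, a contradiction. ∎

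### 2.5 Extremal example

**Theorem 2.** *Let $\eta\ge0$, $a>1$ and $\beta_j=j^{-\eta}$. There are an arrival rate, a seller population and an equilibrium such that*
$$\mathbb P(S>j)=(j+1)^{-a}\quad\text{for all }j,\qquad \mathbb E\tau^{s}<\infty\quad\text{for all }0<s<s(a,\eta).$$
*Consequently, for no $a\ge1$ and $\eta\ge0$ can the order $s(a,\eta)$ in Theorem 1(b) be lowered. The same is true of the orders $1$ and $\frac12$ in Theorem 1(a).*

**Proof:** Set $x_j=(j+1)^{-a}$, $\lambda_j=\beta_j(x_{j-1}-x_j)$ and $\lambda=\sum_j\lambda_j$. Then $\lambda_j=O(j^{-a-\eta-1})$. In (3), we have $Z_1=1$ and
$$Z_j-Z_{j-1}=x_{j-1}\big(1/\beta_j-1/\beta_{j-1}\big)=O(j^{\eta-a-1}).$$
Thus $Z_j=O(j^{(\eta-a)^+}\log(j+1))$, while $\mathbb ET_j=Z_j\,j^a(j+1)^a$. Put $q=a+\max\{a,\eta\}$ and $T_0=0$. For some constant $A$,
$$\mathbb ET_j-\mathbb ET_{j-1}\le Aj^{q-1}\log(j+1)\qquad(j\ge1).$$

Let type $j$ have probability $\lambda_j/\lambda$ and utility
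$$u_j(p,t)=\min\{p,j\}\,e^{-t/\tau_j},\qquad\tau_j=2Aj^q\log(j+1).$$
Its horizon is $\tau_j$. We check that tick $j$ is optimal for it. Higher ticks are no better, by Lemma 1(b).

For $0\le i\le j$, put $\phi_i=\mathbb Ee^{-T_i/\tau_j}$. Coupling $T_i\le T_j$ gives
$$\phi_i-\phi_j\le\frac{\mathbb ET_j-\mathbb ET_i}{\tau_j}\le\frac{j-i}{2j}.$$
The case $i=0$ shows that $\phi_j\ge\frac12$. Hence $i\phi_i\le i\phi_j+(j-i)/2\le j\phi_j$, so lower ticks are no better either. We have an equilibrium.

The moment $\mathbb E\tau^s$ is finite whenever $qs<a+\eta$, and $(a+\eta)/q=s(a,\eta)$.

Finally, given $a\ge1$ and $s<s(a,\eta)$, apply the construction with some $a'>a$ for which $s<s(a',\eta)$. Then $\mathbb ES^a$ and $\mathbb E\tau^s$ are both finite. The cases $(a,\eta)=(1,1)$ and $(1,0)$ give the claim about Theorem 1(a). ∎

### 2.6 Equilibrium with a positive interest rate

For the sellers of Section 2.2, the tail can be determined exactly. Let $R_j=j\beta_j$ be the revenue function and $R_j^*=\max_{i\le j}R_i$.

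**Theorem 3.** *Let sellers have utility (2), with $(r,\delta)$ distributed arbitrarily on a compact subset of $(0,\infty)\times[0,\infty)$.*

*(a) If $R_j\to0$, every equilibrium uses finitely many ticks.*

*(b) If $\sup_jR_j=\infty$, then in every equilibrium $\mathbb EJ=\infty$ and $\mathbb P(S>j)\sim C/R_j^*$ for some $C\in(0,\infty)$. If $\beta$ is regularly varying with index $-\eta$, where $0\le\eta<1$, then moreover*
$$\mathbb P(J>j)\sim\frac{(1-\eta)\,C}{\lambda\,j}.$$

*(c) An equilibrium exists if $\lim_j\beta_j<\lambda<\beta_1$, and also if $\beta\equiv1$ and $\lambda=1$.*

**Proof:** By (5), $U_\omega(j)=M_jW_j(\omega)$, where
$$M_j=R_jx_j,\qquad W_j(r,\delta)=\frac{1+\delta/(rj)}{r+\beta_j\,(x_j+\kappa_j(r))}.$$
Since $0\le x_j+\kappa_j\le1$, the functions $W_j$ lie between two positive constants that depend only on the type set. Let $w\in(0,1]$ be the ratio of these constants. Optimality gives
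$$M_k\ge wM_j\qquad\text{for every used $k$ and every $j$.}\tag{12}$$
In particular, $R_k\ge wM_1>0$ at every used tick, which proves (a).

For (b), (12) shows that $M_j$ is bounded. So $x_j\to0$, and infinitely many ticks are used. By (12) again, $C=\limsup_j M_j$ lies in $(0,\infty)$.

The concave functions $\kappa_j$ increase to a concave limit, which is continuous on $(0,\infty)$. By Dini's theorem, $W_j$ converges uniformly on the type set to some $W_\infty$. Comparing a used tick $k$ with ticks along which $M_j\to C$ gives $M_k\ge C\inf_\omega W_\infty(\omega)/W_k(\omega)$. Hence $M_k\to C$ along the used ticks.

For large $j$, let $k\le j$ be the last used tick, and let $i\le j$ attain $R_j^*$. Then
$$M_k\le x_jR_j^*\le M_i .$$
Both $i$ and $k$ tend to infinity with $j$, so $x_jR_j^*\to C$. Also,
$$\lambda\,\mathbb EJ=\sum_kM_k\frac{\rho_k}{x_k}\ge wM_1\sum_k\log\frac{x_{k-1}}{x_k}=\infty .$$

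In the regularly varying case $R$ has positive index, so $R_j^*\sim R_j$ (Bingham et al. (1987), Theorem 1.5.3). Thus $x_j\sim C/(j\beta_j)$. Given $S>j$, the ratio $S/j$ therefore converges in distribution to a variable $Q$ with $\mathbb P(Q>y)=y^{\eta-1}$ for $y\ge1$. Since $\beta_S/\beta_j\le1$ on this event,
$$\lambda\,\mathbb P(J>j)=\beta_jx_j\,\mathbb E\Big[\frac{\beta_S}{\beta_j}\,\Big|\,S>j\Big]\sim\frac Cj\,\mathbb EQ^{-\eta}=\frac{(1-\eta)\,C}j .$$

For (c), restrict prices to $1,\dots,N$. Use arrival rate $\lambda$ in the first case and $1-1/N$ in the second. The payoffs are jointly continuous in the type and in $(\lambda_1,\dots,\lambda_N)$. This follows from (5) and (6) where $x_j>0$, and from the bound on $W_j$ where $x_j$ reaches zero.

A nonatomic game with finitely many actions has an equilibrium if payoffs are measurable in the player and continuous in the distribution of actions (Schmeidler (1973)). Take one for each $N$. It has $x_1>0$, so all its $x_j$ are positive and (12) holds for $j\le N$. We bound $M_j$ above and $x_1$ below, uniformly in $N$.

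- In the first case, choose $j_0$ with $\beta_{j_0}<\lambda$. Some tick below $j_0$ is used, since otherwise $x_N<0$. Hence $M_j\le j_0/w$. Also $x_1\ge1-\lambda/\beta_1$.
- In the second case, $x_N=1/N$. The last used tick $k$ has $M_k\le1$, so $M_j\le1/w$. Either tick $1$ is unused and $x_1=1$, or $x_1=M_1\ge wM_N=w$.

Since $\sum_{k>j}\lambda_k\le\beta_jx_j=M_j/j$, the distributions of $(\omega,J)$ are tight. Take a weak limit along a subsequence. For each $j$, the payoff $U_\omega(j)$ converges uniformly in $\omega$. So the conditions $\mathbb E[(U_\omega(k)-U_\omega(j))^+\mathbf 1\{J=j\}]=0$ pass to the limit for all $j$ and $k$. The limit has $x_1>0$ and is an equilibrium. ∎

## 3 Exchange with inelastic demand

We now turn to the setting in which Iyengar and Kumar derive their power law: $\beta\equiv1$, $\lambda=1$, and prices in $(0,\infty)$. An equilibrium is a joint distribution of type and price in which almost every seller optimizes. Let $\bar F(p)$ be the probability that a posted price exceeds $p$.

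For $x\in(0,1]$, put
$$\Delta(x,r)=\sqrt{(x-r)^2+4r},\qquad\theta(x,r)=\tfrac12\big(r-x+\Delta(x,r)\big).$$
Thus $\theta$ is the positive root of $\theta^2+(x-r)\theta=r$. Apply Lemma 1 to two classes, the orders below $p$ and the orders at $p$. By (6) and (7), the execution time at price $p$ satisfies
$$\mathbb Ee^{-rT}=\frac{\bar F(p)}{\bar F(p)+\theta(\bar F(p-),r)}\tag{13}$$
when $\bar F(p)>0$. It is infinite when $\bar F(p)=0$.

The quadratic equation gives $x+\theta=r(1+\theta)/\theta$ and $\partial_x(x+\theta)=r/(\theta\Delta)$. Therefore
$$K(x,r):=\partial_x\log(x+\theta)=\frac1{(1+\theta)\Delta}.$$
This function is strictly decreasing in $r$, and $0<K<1/x$.

### 3.1 Heterogeneous discount rates

Suppose $u(p,t)=pe^{-rt}$, where $r$ has a continuous distribution function $F_r$ with support $[0,\bar r]$. Let $r(x)=F_r^{-1}(x)$. The horizon $1/r$ is now unbounded.

**Theorem 4.** *Up to null sets, the equilibria are exactly the strategies in which type $r(x)$ posts*
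$$p(x)=\frac{p_0}x\exp\Big(-\int_x^1K(y,r(y))\,dy\Big),\qquad p_0>0.\tag{14}$$
*In each of them:*

*(a) $p\bar F(p)$ is non-increasing for $p\ge p_0$, and its limit is positive if and only if $\mathbb Er^{-1/2}<\infty$.*

*(b) For $a>1$, $\bar F$ is regularly varying with index $-a$ if and only if*
$$F_r(r)\sim\frac{2(a-1)}{\sqrt{2a-1}}\,\sqrt r\qquad(r\to0).$$

**Proof:** An equilibrium has no atom, because by (13) a slight undercut would be strictly better. So the rank $X=\bar F(\text{price})$ is uniform on $(0,1)$, and the price is almost surely $p(X)$ for a decreasing function $p$ with $\bar F(p(x))=x$.

Put $\ell(x)=\log(xp(x))$. The log payoff of type $r$ at rank $x$ is $\ell(x)-\log(x+\theta(x,r))$. If rank $x$ is optimal for $r$ and rank $x'>x$ is optimal for $r'$, then
$$\int_x^{x'}K(y,r')\,dy\le\ell(x')-\ell(x)\le\int_x^{x'}K(y,r)\,dy .$$
Hence $r\le r'$, and the type is $r(X)$ almost surely. The inequalities thus hold with $r=r(x)$ and $r'=r(x')$ for $x,x'$ in a set of full measure. Summing over finer and finer partitions within that set gives (14).

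Conversely, (14) is continuous and strictly decreasing, since $K<1/x$. Under it, the log payoff of type $r$ has derivative $K(x,r(x))-K(x,r)$ in $x$, so it is largest where $r(x)=r$. Prices below $p_0$ execute no faster than $p_0$, and prices at or above $p(0+)$ never execute. So (14) is an equilibrium.

The monotonicity in (a) is clear from (14). As $y\to0$,
$$K(y,r(y))\sim f(y):=\big(y^2+4r(y)\big)^{-1/2},$$
and $f$ is decreasing. The limit in (a) is positive exactly when $f$ is integrable. This holds if $\mathbb Er^{-1/2}=\int_0^1r(y)^{-1/2}dy$ is finite. Conversely, if $f$ is integrable, monotonicity gives $yf(y)\to0$. Then $f(y)\sim\frac12r(y)^{-1/2}$, and $\mathbb Er^{-1/2}<\infty$.

For (b), $\bar F$ has index $-a$ at infinity exactly when its inverse $p$ has index $-1/a$ at zero. By (14), this means
$$\int_x^{cx}f(y)\,dy\to\Big(1-\frac1a\Big)\log c\qquad(x\to0)\quad\text{for every }c>1 .$$
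The integral lies between $(c-1)xf(cx)$ and $(c-1)xf(x)$. Letting $c\downarrow1$ shows that the condition implies $yf(y)\to1-1/a$, and the converse is immediate. This limit is equivalent to $r(y)/y^2\to(2a-1)/(4(a-1)^2)$, which is the stated condition. ∎

### 3.2 Small interest rates

Now let all sellers have utility (2) with a common $r$. Let $\delta$ have distribution function $(\delta/\bar\delta)^\gamma$ with $\gamma>\frac12$, and put $\delta(x)=\bar\delta x^{1/\gamma}$. In the equilibrium of Iyengar and Kumar, where $r=0$, type $\delta(x)$ posts
$$p^{\mathrm{IK}}(x)=\frac{2\gamma\bar\delta}{2\gamma-1}\big(x^{1/\gamma-2}-1\big).$$
Write $\phi(x)=x/(x+\theta(x,r))$ and $\Phi(\xi)=2\xi/(\xi+\sqrt{\xi^2+4})$.

**Theorem 5.** *For each $r>0$ there is an equilibrium in which type $\delta(x)$ posts*
$$p_r(x)=\frac1{r\,\phi(x)}\int_x^1\delta(y)\,\phi'(y)\,dy .$$
*It satisfies $\bar F(p)\sim C_r/p$ with $C_r>0$. For each $\xi>0$,*
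$$\lim_{r\to0}\frac{p_r(\xi\sqrt r)}{p^{\mathrm{IK}}(\xi\sqrt r)}=\Psi(\xi):=\frac{2\gamma-1}{2\gamma}\,\frac{\xi^{2-1/\gamma}}{\Phi(\xi)}\int_\xi^\infty v^{1/\gamma}\,d\Phi(v).$$
*Moreover, $\Psi(\xi)\to1$ as $\xi\to\infty$, and $\Psi(\xi)\sim c_\gamma\,\xi^{1-1/\gamma}$ as $\xi\to0$, with $c_\gamma>0$.*

**Proof:** We have $\phi'=\phi\cdot(1/x-K)>0$, and $\phi(x)/x$ has a positive finite limit at $0$. So $p_r$ decreases continuously from $\infty$ to $0$, and $xp_r(x)$ has a positive finite limit at $0$. The payoff $(p_r(x)+\delta/r)\phi(x)$ has derivative $(\delta-\delta(x))\phi'(x)/r$, so it is largest where $\delta(x)=\delta$. This proves the first two claims.

Integrating by parts,
$$r\phi(x)p_r(x)=\delta(x)\big(1-\phi(x)\big)-\bar\delta\big(1-\phi(1)\big)+\int_x^1\big(1-\phi(y)\big)\,\delta'(y)\,dy .$$
By (3), $1-\phi(y)\le r/y^2$. Also, $\phi(v\sqrt r)\to\Phi(v)$ as $r\to0$. Substitute $x=\xi\sqrt r$ and $y=v\sqrt r$, and divide by $\bar\delta r^{1/(2\gamma)}$. Since $\gamma>\frac12$, the middle term vanishes in the limit, and the integrand is dominated by the integrable function $v^{1/\gamma-3}/\gamma$ on $[\xi,\infty)$. The right side tends to
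$$\xi^{1/\gamma}\big(1-\Phi(\xi)\big)+\int_\xi^\infty\big(1-\Phi(v)\big)\,d(v^{1/\gamma})=\int_\xi^\infty v^{1/\gamma}\,d\Phi(v),$$
which gives $\Psi$. Its asymptotics follow from $1-\Phi(v)\sim v^{-2}$ at infinity and $\Phi(v)\sim v$ at zero. ∎

### 3.3 Summary of inelastic markets

We restore the buyers' arrival rate $\mu$, so that $r$ is replaced by $r/\mu$, and keep $\lambda=\mu$.

(a) On the tick grid, $\mathbb E\sqrt\tau<\infty$ makes the depth at most linear. Price impact, measured as the inverse of the depth function, is then at least linear in large order sizes. In particular it cannot follow a $2/3$ power law or a square root law.

(b) With $\gamma=3/4$, the tail exponent is $3/2$ at $r=0$ and $1$ at every $r>0$. For small $r$, the change occurs at tail probabilities of order $\sqrt{r/\mu}$. With annual interest of $5\%$ and fifty buyers a year, as for a used book, this is about $3\%$. For a liquid stock it is tiny, and the linear model can describe the whole observable range unless sellers discount much faster than the interest rate.

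(c) Risk neutral sellers who differ only in their discount rates produce the exponent $3/2$ exactly when $F_r(r)\sim\sqrt{r/(2\mu)}$. This fixes the constant as well as the power. Doubling both arrival rates in the same population moves the exponent to $(5+\sqrt5)/4\approx1.81$.

## 4 Conclusion and Extensions

A power tail survives the introduction of discounting, as Iyengar and Kumar expected, and it then appears under regularly varying demand of any elasticity below one. The freedom to calibrate its exponent does not survive in the same way. For the utility functions studied here, a best ask with a finite moment of order $a\ge1$ requires very heavy tailed horizons, and (1) is the exact threshold.

Three questions remain open.

(a) The sellers in Theorem 2 are satiated at a target price. Theorem 4 shows that risk neutral sellers reach the same threshold with inelastic demand and continuous prices. We have not shown this for $\eta>0$.

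(b) The empirical exponents concern prices measured from the current best quote, while we follow Iyengar and Kumar in studying posted prices. It would be useful to know whether a bound like Theorem 1 holds when sellers observe that quote.

(c) Orders in this model stay in the book after their owners have lost interest in them. Cancellation changes the queue itself, and Lemma 1 no longer applies.
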